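\documentclass[fleqn,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}

\title{A Short Proof of the Convergence of a Distributed\\ Kiefer-Wolfowitz Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof, under weaker assumptions, of Walrand's theorem that the distributed and asynchronous Kiefer-Wolfowitz algorithm converges almost surely.
\end{abstract}

\section{Introduction}

A team of $K$ agents looks for the maximizer of a concave function of $K$ variables. Each agent controls one variable and sees only noisy values of the function. Periodically, an agent {\em experiments} by moving its variable by $\pm\epsilon$ at random, and then {\em updates} it by $\gamma$ times the observed difference quotient. The agents exchange no messages and have their own phases, so some of them may move while another is measuring.

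Walrand \cite{W21} proves that this algorithm, which extends those of \cite{KW52} and \cite{S92}, converges almost surely. We know of no other proof of that theorem. His argument has nine lemmas. It expands the function to second order and sorts the resulting terms according to the relative phases of the agents, in order to show that the total bias of the updates is finite. It then follows the excursions of the variables out of a ball around the maximizer.

The proof in this paper needs neither the expansion nor the excursions. It rests on two observations. First, if one averages an agent's estimate over that agent's latest random sign, with all the other randomness held fixed, the result is exactly a central difference of the function. The mean value theorem then shows that the bias goes to zero. Second, this is all one needs to know about the bias, provided that one tracks the distance to a small ball around the maximizer. Outside the ball, the gradient pulls inward with a strength that is bounded below and eventually exceeds the bias. Inside the ball, the bias is multiplied by zero. One supermartingale then gives both boundedness and convergence.

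The second observation is what makes a first-order estimate sufficient. The classical treatment of a bias of order $\epsilon$ asks for $\sum\gamma(n)\epsilon(n)<\infty$, which fails for the step sizes $\gamma(n)=n^{-0.75}$, $\epsilon(n)=n^{-0.2}$ of \cite{W21}. General results that ask only for a vanishing bias typically assume that the iterates are bounded. (See the survey in \cite{KV23}.)

The ingredients have precedents. One-sided random differences are analyzed in \cite{CDP99}, and Granichin \cite{G02} uses random signs to cancel disturbances that are not zero-mean. Shen et al.\ \cite{S21} use the same cancellation, together with a recursive bound on the estimates, in a different asynchronous model where one randomly chosen agent acts at a time. They bound the mean squared gradient. In one dimension, convergence without $\sum\gamma(n)\epsilon(n)<\infty$ goes back to Blum \cite{B54}, and measuring the distance to a neighborhood of the target to Dvoretzky \cite{D56}. Comparing a new iterate with the projection of the previous one is the device of Blackwell \cite{B56}, and the supermartingale is built as in Robbins and Siegmund \cite{RS71}. None of these results is invoked below. The only limit theorem in the proof is that a nonnegative supermartingale converges almost surely to a finite limit \cite[Chapter 11]{W91}.

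\section{Algorithm and Result}

Let $f:\mathbb{R}^K\to\mathbb{R}$ be concave and differentiable, with a unique maximizer $\bx^*$. We write $f_k$ for its $k$-th partial derivative, $\|\cdot\|$ for the Euclidean norm, and $\bx'\by$ for the inner product. Assume that, for all $\bx$ and $\by$,
\begin{equation}\label{e.lip}
|f(\bx)-f(\by)|\le L\|\bx-\by\| \quad\mbox{and}\quad \|\nabla f(\bx)-\nabla f(\by)\|\le H\|\bx-\by\|.
\end{equation}

The agents share an integer period $\tau\ge2$, and agent $k$ has a phase $p_k\in\{0,\ldots,\tau-1\}$. For $n\ge0$, put $T_k(n)=n\tau+p_k-\tau1\{p_k=\tau-1\}$. We call the set of times $\{n\tau,\ldots,n\tau+\tau-1\}$ {\em round} $n$. It contains $T_k(n)+1$ for every $k$.

The variables start from an arbitrary fixed vector $\bx(-1)$. For $m=T_k(n)$, agent $k$ sets
\begin{align}
x_k(m+1)&=x_k(m)+a_k(n)\epsilon(n) \quad\mbox{(experiment)}, \label{e.exp}\\
x_k(m+2)&=x_k(m)+g_k(n)\gamma(n) \quad\mbox{(update)}, \label{e.upd}
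\end{align}
where
\begin{equation}\label{e.g}
g_k(n)=\frac{f(\bx(m+1))-f(\bx(m))+\eta_k(n)}{a_k(n)\epsilon(n)}.
\end{equation}
At all other times, $x_k$ keeps its previous value. The signs $a_k(n)$ are independent and uniform on $\{-1,1\}$. The family of noises $\eta_k(n)$ is independent of the family of signs, and $|\eta_k(n)|\le G$ for some constant $G$. The step sizes $\epsilon(n),\gamma(n)\in(0,1)$ are deterministic and satisfy
\begin{equation}\label{e.steps}
\epsilon(n)\to0,\qquad \sum_n\gamma(n)=\infty,\qquad \sum_n r^2(n)<\infty,\quad\mbox{where } r(n):=\frac{\gamma(n)}{\epsilon(n)}.
\end{equation}

\begin{thm}\label{T1}
Under these assumptions, $\bx(m)\to\bx^*$ almost surely as $m\to\infty$.
\end{thm}

This statement contains Theorem 1 of \cite{W21}. That paper assumes strict concavity near $\bx^*$, which makes the maximizer unique, and a Lipschitz function with bounded second derivatives, which gives (\ref{e.lip}). It also assumes that the third derivatives are bounded, that the noises are mutually independent and zero-mean, that $\sum\gamma(n)\epsilon^2(n)<\infty$, and that $\gamma(n)/\epsilon^2(n)$ is bounded. We need none of these four assumptions.

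The first two conditions in (\ref{e.steps}) are missing from the displayed hypotheses of \cite{W21}, but both are used in its Section 3. They cost no generality: the end of the Appendix shows that the theorem is false whenever one of them fails.

\section{Proof Outline}

This section derives the theorem in full from two inequalities that are proved in the Appendix.

Let $z_k(n)=x_k(T_k(n))$ be the value of $x_k$ just before its experiment in round $n$. In vector form, (\ref{e.upd}) says that
\[
\bz(n+1)=\bz(n)+\gamma(n)\bg(n).
\]
Let ${\cal F}_n$ be the $\sigma$-field generated by the $a_k(j)$ and $\eta_k(j)$ with $j<n$ and $1\le k\le K$, and let $E_n$ be the conditional expectation given ${\cal F}_n$. The estimates $\bg(j)$ with $j<n$ use $\bx$ only before time $n\tau$, and no sign or noise of index $n$ or higher has acted by then. Hence $\bz(n)$ is ${\cal F}_n$-measurable.

The two inequalities bound the size and the bias of the estimates. There is a constant $C$ such that, for all $k$ and $n$,
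\begin{equation}\label{e.size}
|g_k(n)|\le C/\epsilon(n)
\end{equation}
and
\begin{equation}\label{e.bias}
\|E_n\bg(n)-\nabla f(\bz(n))\|\le KH\rho(n),\quad\mbox{where } \rho(n):=\epsilon(n)+Cr(n).
\end{equation}
Note that $\rho(n)\to0$. During round $n$, the only possible values of $x_k$ are $z_k(n)$, $z_k(n)+a_k(n)\epsilon(n)$ and $z_k(n)+g_k(n)\gamma(n)$. Thus, by (\ref{e.size}),
\begin{equation}\label{e.close}
|x_k(m)-z_k(n)|\le\rho(n)\quad\mbox{for all $k$ and all $m$ in round $n$},
\end{equation}
and it suffices to prove that $\bz(n)\to\bx^*$ almost surely.

Translate so that $\bx^*=\mathbf{0}$ and $f(\mathbf{0})=0$, and fix $\delta>0$. The maximum of $f$ on the sphere of radius $\delta$ is negative. Write it as $-\beta\delta$, with $\beta>0$. If $\|\bz\|\ge\delta$, two applications of concavity give
\begin{equation}\label{e.pull}
\bz'\nabla f(\bz)\le f(\bz)\le\frac{\|\bz\|}{\delta}\,f\Big(\frac{\delta\bz}{\|\bz\|}\Big)\le-\beta\|\bz\|.
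\end{equation}

Let $\bq(n)$ be the point of the ball $\{\|\bx\|\le\delta\}$ nearest to $\bz(n)$. Put $\bv(n)=\bz(n)-\bq(n)$, so that $u(n):=\|\bv(n)\|$ is the distance from $\bz(n)$ to the ball. The vector $\bv(n)$ is zero if $\|\bz(n)\|\le\delta$ and is a positive multiple of $\bz(n)$ otherwise. In view of (\ref{e.pull}), in both cases
\[
\bv(n)'\nabla f(\bz(n))\le-\beta u(n).
\]
Also, since $\bq(n)$ belongs to the ball,
\[
u^2(n+1)\le\|\bz(n+1)-\bq(n)\|^2=u^2(n)+2\gamma(n)\bv(n)'\bg(n)+\gamma^2(n)\|\bg(n)\|^2.
\]
For each $n$, these random variables are bounded, by (\ref{e.size}). Applying $E_n$ and using (\ref{e.size})-(\ref{e.bias}), we get
\begin{equation}\label{e.drift}
E_nu^2(n+1)\le u^2(n)-2\gamma(n)[\beta-KH\rho(n)]u(n)+KC^2r^2(n).
\end{equation}

Choose a deterministic $n_0$ such that $KH\rho(n)\le\beta/2$ for all $n\ge n_0$. By (\ref{e.drift}),
\[
S(n):=u^2(n)+\beta\sum_{j=n_0}^{n-1}\gamma(j)u(j)+KC^2\sum_{j=n}^{\infty}r^2(j),\qquad n\ge n_0,
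\]
is a nonnegative supermartingale, so it has a finite limit almost surely. Its second term is nondecreasing and at most $S(n)$, so $\sum\gamma(n)u(n)<\infty$. Its third term goes to zero. Therefore $u(n)$ converges, and the limit must be zero because $\sum\gamma(n)=\infty$.

We have shown that $\limsup\|\bz(n)\|\le\delta$ almost surely. Taking $\delta=1,1/2,1/3,\ldots$ proves Theorem \ref{T1}. \qed

\section{Conclusions}

The convergence of the algorithm follows from a crude bound on the estimates, an exact formula for their average over one sign, and one supermartingale. The formula is the same for all phases, because an agent's sign cannot affect the other variables until that agent's measurement is over.

Since the bias only has to vanish, the proof covers more step sizes than that of \cite{W21}. For $\gamma(n)=(n+2)^{-a}$ and $\epsilon(n)=(n+2)^{-b}$, it needs $b>0$ and $b+1/2<a\le1$, and the further restriction $a+2b>1$ disappears. As in \cite{W21}, the noise is bounded and the agents have a common period.

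\section{Acknowledgements}

The algorithm, the convergence theorem and most of the notation are due to Walrand \cite{W21}. Inequality (\ref{e.pull}) appears there as Lemmas 6 and 7. The remark that a sign reaches the other agents only after a delay is also made there, in the proof of Lemma 2.

\section{Appendix: Proof of (\ref{e.size})-(\ref{e.bias})}

\subsection*{Main Steps}

Inequality (\ref{e.size}) needs an argument because a large move of one agent can inflate the estimate, and hence the next move, of another. This feedback is harmless since its gain is proportional to $r(n)$, which goes to zero (Lemma \ref{L1}). Inequality (\ref{e.bias}) comes from averaging over a single sign (Lemma \ref{L2}). Of the conditions (\ref{e.steps}), the two lemmas use only that $r(n)\to0$.

\subsection*{Proofs of the Main Steps}

\begin{lem}\label{L1}
Inequality (\ref{e.size}) holds with a constant $C$ that does not depend on the starting point.
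\end{lem}

\begin{proof}
Let $D(m)=\max_l|x_l(m+1)-x_l(m)|$. By (\ref{e.lip}) and (\ref{e.g}),
\begin{equation}\label{e.num}
\epsilon(n)|g_k(n)|\le\sqrt K L\,D(m)+G\quad\mbox{if } m=T_k(n).
\end{equation}
Fix $m\ge-1$ and let $n$ be the round that contains $m+1$. From time $m+1$ to time $m+2$, an agent that does not update moves by at most $1$. An agent $k$ that updates has $T_k(n)=m$ and moves by $g_k(n)\gamma(n)-a_k(n)\epsilon(n)$. Hence
\[
D(m+1)\le1+r(n)\big[\sqrt K L\,D(m)+G\big].
\]
Since $r(n)\to0$, there is a deterministic $m_0$ such that $D(m+1)\le2+D(m)/2$ for all $m\ge m_0$. Starting from $D(-1)\le1$, finitely many steps of the recursion give a constant $A\ge4$ such that $D(m)\le A$ for $m\le m_0$. By induction, $D(m)\le A$ for all $m$. By (\ref{e.num}), one can take $C=\sqrt K LA+G$.
\end{proof}

The next proof uses (\ref{e.close}), which was deduced from (\ref{e.size}) alone.

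\begin{lem}\label{L2}
One has $|E_ng_k(n)-f_k(\bz(n))|\le\sqrt K H\rho(n)$ for all $k$ and $n$. Consequently, (\ref{e.bias}) holds.
\end{lem}

\begin{proof}
Write $m=T_k(n)$, $a=a_k(n)$, $\epsilon=\epsilon(n)$, and let $\be_k$ be the $k$-th unit vector. Define $\by$ by
\[
\bx(m+1)=\by+a\epsilon\,\be_k.
\]
Let ${\cal G}$ be the $\sigma$-field generated by all the noises and all the signs other than $a$. It contains ${\cal F}_n$ and is independent of $a$.

The sign $a$ is first used at time $m+1$, so the path of $\bx$ up to time $m$ is ${\cal G}$-measurable. So is $\by$. Indeed, $y_k=x_k(m)$, and (\ref{e.exp})-(\ref{e.g}) show that an agent $l\ne k$ computes $y_l=x_l(m+1)$ from the path up to time $m$ and its own signs and noises.

Therefore $E[g_k(n)\mid{\cal G}]$ is the average of
\[
g_k(n)=\frac{a}{\epsilon}\big[f(\by+a\epsilon\,\be_k)-f(\bx(m))+\eta_k(n)\big]
\]
over $a=\pm1$, with $\by$, $\bx(m)$ and $\eta_k(n)$ held fixed. The last two terms drop out, and the mean value theorem gives
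\begin{equation}\label{e.central}
E[g_k(n)\mid{\cal G}]=\frac{f(\by+\epsilon\be_k)-f(\by-\epsilon\be_k)}{2\epsilon}=f_k(\by+t\be_k)\quad\mbox{for some } t\in[-\epsilon,\epsilon].
\end{equation}
Every coordinate of $\by+t\be_k-\bz(n)$ is at most $\rho(n)$ in absolute value. The $k$-th one equals $t$, and (\ref{e.close}) applies to the others because $m+1$ is in round $n$. Thus, by (\ref{e.lip}),
\[
\big|E[g_k(n)\mid{\cal G}]-f_k(\bz(n))\big|\le\sqrt K H\rho(n).
\]
Since ${\cal F}_n\subset{\cal G}$ and $\bz(n)$ is ${\cal F}_n$-measurable, applying $E_n$ completes the proof.
\end{proof}

\subsection*{Necessity of the Two Implicit Conditions}

The proof of Theorem \ref{T1} is complete. It remains to justify the remark at the end of Section 2. We keep all the assumptions except the first two conditions in (\ref{e.steps}).

By (\ref{e.exp}), the variable $x_k$ jumps by $\epsilon(n)$ in round $n$. So $\bx(m)$ cannot converge unless $\epsilon(n)\to0$.

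Now suppose that $\sum\gamma(n)<\infty$. By (\ref{e.lip}) and (\ref{e.central}), $|E_jg_k(j)|\le L$. The variables $\gamma(j)[g_k(j)-E_jg_k(j)]$, $j\ge0$, are orthogonal and have second moments at most $C^2r^2(j)$. Hence, for all $n$,
\[
E|z_k(n)-x_k(-1)|\le L\sum_j\gamma(j)+C\Big(\sum_jr^2(j)\Big)^{1/2}=:R,
\]
where $R$ is finite and does not depend on the starting point. If $\bx(m)\to\bx^*$ almost surely, Fatou's lemma gives $|x_k^*-x_k(-1)|\le R$ for every $k$. So convergence fails from all sufficiently distant starting points.

\end{document}
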